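\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal neural network representation of sparse and translationally invariant tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}

We determine how large a Boltzmann machine must be to represent a tensor network state. If the tensors have $K_1,K_2,\ldots$ nonzero elements, in arbitrary positions, we construct an exact, locality-preserving representation with bounded real weights, $O(\sum_j\sqrt{K_j})$ hidden units, and $O(\sum_jK_j)$ parameters, regardless of the bond dimension. Both bounds are optimal in the worst case, even for limits of nonlocal machines with complex weights. The lower bound on hidden units is polynomially stronger than parameter counting. For translationally invariant tensor networks on large lattices, we reduce the number of hidden units and parameters per site from polynomial to polylogarithmic in the bond dimension.

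\end{abstract}

\section{Introduction}

Variational methods for quantum many-body systems depend on describing a wave function with far fewer numbers than it has amplitudes. Tensor networks provide one such description, and the neural network states of Carleo and Troyer \cite{CT17} provide another. To compare them, one asks how much it costs to translate the former into the latter.

Huang and Moore \cite{HM21} showed that a Boltzmann machine can approximate any tensor network state arbitrarily well. For each nonzero tensor element, they use one hidden unit and a number of weights logarithmic in the bond dimension. To our knowledge this is still the best general bound, and it is the one quoted in recent reviews \cite{Nom23, Boh26}. We improve it as follows.
\begin{itemize}
\item A tensor with $K$ nonzero elements costs only $O(\sqrt K)$ hidden units and $O(K)$ parameters, however sparse it is. The representation is exact, uses two hidden layers and bounded real weights, and preserves locality and translational invariance (Theorem \ref{main}).
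\item Repeated tensors are cheaper. Up to polylogarithmic factors, $n$ copies of a tensor cost $\sqrt{nK}+n$ hidden units and $K+n$ parameters altogether (Theorem \ref{mass}).
\item Unrelated tensors admit no such saving. In the worst case $n$ of them require $\Omega(n\sqrt K)$ hidden units, although a fully connected machine with $O(\sqrt{nK})$ units has enough parameters (Theorem \ref{lower} and Corollary \ref{tight}).
\end{itemize}
The first and third results fix the worst-case cost of the translation up to a constant factor. The second lowers the cost per site of a translationally invariant state on a large lattice from $D^{O(1)}$ to $(\log D)^{O(1)}$, where $D$ is the bond dimension.

\section{Neural network states}

We begin with the definitions and a few rules for assembling machines. Throughout, $\log$ is to base $2$, and $[\,\cdot\,]$ equals $1$ or $0$ according as the enclosed statement is true or false.

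A Boltzmann machine has a set $V$ of visible units and a set $H$ of hidden units. Each unit carries a bit $s_j\in\{0,1\}$, and the associated state is
\begin{equation} \label{bm}
|\psi\rangle=c\sum_{s\in\{0,1\}^{V\cup H}}e^{\sum_jh_js_j+\sum_{j<k}w_{jk}s_js_k}|s_V\rangle,\qquad c\neq0.
\end{equation}
Passing to $\pm1$ spins leaves the graph unchanged and divides the weights by $4$. The fields $h_j$ are complex. The weights $w_{jk}$ are real in our constructions, as in Ref. \cite{HM21}, but may be complex in our lower bounds. We count real parameters: two per unit, and one or two per edge according as its weight is real or complex. Equal weights on different edges are counted separately. A state is \emph{approximable} with a given number of units or parameters if it is a limit of states (\ref{bm}) of at most that size.

We say that a function $F:\{0,1\}^m\to\mathbb C$ has \emph{cost} $(h,E)$ if
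\begin{equation} \label{cost}
F(x)=c\sum_{y\in\{0,1\}^{h_2}}e^{a\cdot(x,y)}\prod_{\mu=1}^{h_1}\left(1\pm e^{\ell_\mu(x,y)}\right),\qquad h_1+h_2\le h.
\end{equation}
Here $c\neq0$, $a$ is a complex vector, and the $\ell_\mu$ are real affine functions. Their linear coefficients must lie in $[-1,1]$, and at most $E$ of these coefficients may be nonzero. Each factor in (\ref{cost}) is the sum over one hidden bit, whose field has imaginary part $0$ or $\pi$. Thus, (\ref{cost}) is a machine with at most $h$ hidden units and $E$ edges. The factors form the first hidden layer and the bits $y$ form the second. Costs add when functions are multiplied, and summing over an argument adds one hidden unit.

\begin{lemma} \label{circuit}
Let $f$ be computed by a Boolean circuit of fan-in two with at most $G$ gates and at most $G$ outputs. If $F$ has cost $(h,E)$, then $F\circ f$ has cost $(h+O(G),E+O(G))$.
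\end{lemma}

\begin{proof}
We may assume that all gates are NAND gates and that each output has its own gate. Let $s\in\{0,1\}^3$ list the inputs and the output of a gate. Take the product of $1-e^{-d(s,t)/2}$ over the four assignments $t$ that violate the gate, where the Hamming distance $d(s,t)$ is affine in $s$. This product vanishes on the violating assignments and is positive on $001,011,101,110$. These four points are affinely independent, so a prefactor $ce^{a\cdot s}$ makes all four values equal to $1$. The indicator of a correct gate therefore has cost $(4,12)$. Multiply $F$ by the indicators of all gates and sum over the gate outputs.
\end{proof}

\section{Sparse tensors}

With its indices written in binary, a tensor is a function on $\{0,1\}^m$, $m\ge1$. We first represent it by a lookup table. Splitting the address into a row and a column is a classical way to save a square root in the number of neurons; see, e.g., Refs. \cite{Lup73, YSJ19}. The following version is exact.

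\begin{lemma} \label{table}
Any $T:\{0,1\}^m\to\mathbb C$ with at most $K$ nonzero values has cost $(O(2^{m/2}),2K+O(2^{m/2}))$.
\end{lemma}

\begin{proof}
Write $T(x)=\sum_{p\in\{0,1\}}i^pR(x,p)$ with $R$ real. Since $i^p$ is a field on $p$, it suffices to represent $R$, which has at most $2K$ nonzero values. Split its $m+1$ arguments into two nearly equal parts $\alpha,\beta$, and introduce one more bit $z$. A circuit of size $O(2^{m/2})$ computes all of the bits $u_a=z[\alpha=a]$ and $v_b=[\beta=b]$.

Let $J_{ab}=2\operatorname{artanh}(\eta R(a,b))$, with $\eta>0$ so small that $|J_{ab}|\le1$. Put $\Gamma_b=\prod_a(1+e^{J_{ab}})$ and
\begin{equation}
W=\prod_b\Gamma_b^{-v_b}\prod_a\left(1+e^{u_a\ln2+\sum_bJ_{ab}v_b}\right).
\end{equation}
If $z=0$, then $W=1$. If $z=1$, then
\begin{equation}
W=\frac{1+2e^{J_{\alpha\beta}}}{1+e^{J_{\alpha\beta}}}=\frac{3+\eta R(\alpha,\beta)}2.
\end{equation}
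Hence $\sum_z(-2/3)^zW=-\eta R(\alpha,\beta)/3$. At most $2K$ of the $J_{ab}$ are nonzero, and Lemma \ref{circuit} gives the stated cost.
\end{proof}

Lemma \ref{table} pays for the full shape of the tensor. For four indices of dimension $D$ and about $D$ nonzero elements, it uses about $D^2$ hidden units, which is worse than Ref. \cite{HM21}. Threshold networks can memorize $K$ well-separated points with roughly $\sqrt K$ neurons \cite{Ver20, RSPK21}, but the usual simulation of a threshold by a Boltzmann unit needs diverging weights. We have to produce up to $2^m$ exact zeros with finite weights.

To do so, observe that a factor $1-e^\ell$ vanishes on the whole hyperplane $\ell=0$. We choose $O(\sqrt K)$ hyperplanes that miss the support and cover every other point. The construction is inspired by Bloom filters \cite{Blo70}, but leaves no false positives.

\begin{lemma} \label{support}
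Let $C,K$ be positive integers, $m\le C\log(2K)$, and $S\subseteq\{0,1\}^m$ with $|S|\le K$. There is a function of cost $(O(C^2\sqrt K),O(C^2K))$ whose support is exactly $S$.
\end{lemma}

\begin{proof}
Let $q$ be the smallest power of two with $q\ge16$ and $q^4\ge K$. Then $q^4=O(K)$ and $2^m<q^{5C}$. We construct a random function of cost $(O(Cq^2),O(Cq^4))$ that never vanishes on $S$, and is nonzero at any fixed $x\notin S$ with probability at most $3/q\le q^{-1/2}$. For a product of $10C$ independent copies, the probability of a nonzero value anywhere outside $S$ is then at most $2^mq^{-5C}<1$, which proves the lemma.

Choose independent, uniformly random $\mathbb F_2$-linear maps $\alpha,\beta,\gamma$ from $\{0,1\}^m$ to spaces of sizes $q,q^2,q^2$, respectively. Call $(\alpha x,\beta x)$ the bucket of $x$, and $\gamma x$ its fingerprint. Let $R=\lceil8q/\ln q\rceil\le9q/\ln q$. For $r=1,\ldots,18q$, let $\phi_r$ assign to each fingerprint a uniformly random color in $\{1,\ldots,R\}$, all choices being independent. Let $p_r(a,b)$ be the smallest color missing from
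\begin{equation}
\{\phi_r(\gamma y):y\in S,~\alpha y=a,~\beta y=b\},
\end{equation}
and set $p_r(a,b)=0$ if none is missing. The random function is $\prod_{a,r}(1-e^{\ell_{a,r}(x)})$, where
\begin{equation}
\ell_{a,r}(x)=\frac{\phi_r(\gamma x)-p_r(a,\beta x)}R+1-[\alpha x=a].
\end{equation}
Each of these $18q^2$ functions is affine in the bits $[\alpha x=a],[\beta x=b],[\gamma x=c]$, with at most $2q^2+1$ nonzero linear coefficients, all in $[-1,1]$. The bits are computed by $O(m\log q+q^2)=O(Cq^2)$ gates. Lemma \ref{circuit} gives the claimed cost.

If $a\neq\alpha x$, then $\ell_{a,r}(x)\ge1/R$. So the product vanishes at $x$ if and only if
\begin{equation} \label{hit}
\phi_r(\gamma x)=p_r(\alpha x,\beta x)
\end{equation}
for some $r$. By the definition of $p_r$, this never happens for $x\in S$.

Now fix $x\notin S$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Therefore, the events that $y$ shares the bucket of $x$, for $y\in S$, are pairwise independent, each with probability $q^{-3}$. The number of such $y$ has mean and variance at most $q$. By Chebyshev's inequality, it exceeds $2q$ with probability at most $1/q$. The probability that some $y\in S$ shares both the bucket and the fingerprint of $x$ is at most $K/q^5\le1/q$. Fix $\alpha,\beta,\gamma$ for which neither event occurs.

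The elements of $S$ in the bucket of $x$ have $t\le2q$ distinct fingerprints. For each $r$, the number $Y$ of missing colors satisfies
\begin{equation}
\mathbb EY=R(1-1/R)^t\ge Re^{-4q/R}\ge R/\sqrt q\ge2.
\end{equation}
Since $(1-2/R)^t\le(1-1/R)^{2t}$, the events that different colors are missing have nonpositive covariance. Thus $\operatorname{Var}Y\le\mathbb EY$ and $\Pr(Y=0)\le1/\mathbb EY\le1/2$. The color $\phi_r(\gamma x)$ is uniform and independent of $p_r(\alpha x,\beta x)$, so (\ref{hit}) holds with probability at least $1/(2R)\ge(\ln q)/(18q)$. All $18q$ independent trials fail with probability at most $1/q$. The three failure probabilities add up to at most $3/q$.
\end{proof}

It remains to set the values on the support. For this we use multilevel hashing, a standard technique in data structures \cite{BK90, CKRT04}.

\begin{proposition} \label{sparse}
Let $C,K$ be positive integers and $m\le C\log(2K)$. Any $T:\{0,1\}^m\to\mathbb C$ with at most $K$ nonzero values has cost $(O(C^2\sqrt K),O(C^2K))$.
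\end{proposition}

\begin{proof}
Let $S_0$ be the support of $T$, and let $F$ be the function given by Lemma \ref{support} for $S_0$. It suffices to multiply $F$ by any function that agrees with $T/F$ on $S_0$.

Given a nonempty $S_i$, choose $r_i$ with $2|S_i|\le2^{r_i}<4|S_i|$. Under a random linear map to $\{0,1\}^{r_i}$, a given element of $S_i$ collides with another element of $S_i$ with probability less than $1/2$. Fix a linear map $A_i$ for which the set $S_{i+1}$ of colliding elements has size at most $|S_i|/2$. The process ends after at most $\log(2K)$ steps.

Define tables $t_i:\{0,1\}^{r_i}\to\mathbb C\setminus\{0\}$ in order of decreasing $i$ by
\begin{equation}
t_i(A_ix)=\frac{T(x)}{F(x)\prod_{j>i}t_j(A_jx)},\qquad x\in S_i\setminus S_{i+1},
\end{equation}
with all other entries equal to $1$. If $x\in S_i\setminus S_{i+1}$ and $j<i$, then $x\in S_{j+1}$, and hence $t_j(A_jx)=1$. It follows that $T(x)=F(x)\prod_it_i(A_ix)$ for all $x$.

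As $2^{r_i}<4K/2^i$, Lemma \ref{table} bounds the total cost of the tables by $(O(\sqrt K),O(K))$. The maps $A_i$ need $O(m\log^2(2K))=O(C\sqrt K)$ gates in total.
\end{proof}

\section{Tensor network states}

We work in the setting of Ref. \cite{HM21}. A tensor network state is a nonzero multi-qubit state obtained by contracting tensors $T_j$ along bonds, each of which joins two tensors. The open indices are qubits. Every tensor has at most $C$ indices, where $C$ is a constant on which the $O(\cdot)$ notation may now depend. The bond dimension $D\ge2$ is an upper bound on the dimension of each index. Let $\#T_j$ be the number of elements of $T_j$, and $K_j$ the number of nonzero ones. The result to be improved is

\begin{theorem}[Huang and Moore \cite{HM21}] \label{old}
Every tensor network state is approximable by Boltzmann machines with real weights, $\sum_j(K_j+\log\#T_j+O(1))$ hidden units, and, to leading order, $\sum_jK_j\log\#T_j$ parameters. Locality and translational invariance are preserved.
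\end{theorem}

Our main theorem removes the approximation and the logarithm, and replaces $K_j$ by its square root in the number of hidden units.

\begin{theorem} \label{main}
Every tensor network state is represented exactly by a Boltzmann machine with two hidden layers, weights $w_{jk}\in[-1,1]$, fields $h_j\in\mathbb C$, and
\begin{equation} \label{bounds}
O\Big(\sum_j\sqrt{K_j}\Big)~\textnormal{hidden units},\qquad O\Big(\sum_jK_j\Big)~\textnormal{parameters}.
\end{equation}
Locality and translational invariance are preserved.
\end{theorem}

\begin{proof}
On a bond joining $T_j$ and $T_k$, retain only the values that occur in a nonzero element of both tensors. This does not change the state, and at most $\min\{K_j,K_k\}$ values remain. Label them in order by binary strings of the shortest possible positive length, and set the tensors to zero on unused strings. Now $T_j$ is a function of at most $C\log(2K_j)$ bits with at most $K_j$ nonzero values.

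Apply Proposition \ref{sparse} to every tensor, multiply the results, and sum over the bond bits. These bits join the second hidden layer. The bond bits and the visible units together number $O(\sum_j\log(2K_j))=O(\sum_j\sqrt{K_j})$, which proves (\ref{bounds}).

Place the units built for $T_j$ at the position of $T_j$, and the bits of a bond at one of its ends. Every edge then stays at one tensor or runs along one index of the network. If the network is translationally invariant, make the same choices for tensors and bonds related by a translation.
\end{proof}

Both bounds in (\ref{bounds}) are shown to be optimal in Section \ref{sec:lower}. The second hidden layer cannot be removed at polynomial cost unless the polynomial hierarchy collapses \cite{GD17}.

For an $N$-qubit projected entangled pair state on the square lattice, Theorem \ref{main} gives $O(ND^2)$ hidden units and $O(ND^4)$ parameters, in place of $O(ND^4)$ and $O(ND^4\log D)$. For matrix product states, Theorem \ref{old} gives $2ND^2$ hidden units and $4ND^2\log D$ parameters. Here we can also control the leading constant.

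\begin{corollary} \label{mps}
Every $N$-qubit matrix product state with open boundaries and bond dimension $D$ has an exact local representation with $O(ND)$ hidden units and $2ND^2+O(ND)$ real parameters.
\end{corollary}

\begin{proof}
Sweep from left to right, viewing the current tensor as a matrix $A$ with at most $2D$ rows and with columns labeled by the right bond. Let $X$ consist of $r=\operatorname{rank}A\le D$ linearly independent rows. Then $A=A'X$, where $A'$ contains an $r\times r$ identity matrix. Keep $A'$ and absorb $X$ into the next tensor. The matrix $A'$ has at most $r+(2D-r)r\le D^2+D$ nonzero elements, and the last tensor has at most $2D$. Apply Lemma \ref{table} with $2^m=O(D^2)$ at every site, and contract as above.
\end{proof}

\section{Translationally invariant states}

Theorem \ref{main} builds a separate machine for each tensor, even if all tensors are equal. In Boolean circuit complexity, evaluating one function on many inputs can be much cheaper than repeating its circuit \cite{Uhl74, Pau76}, and this ``mass production'' extends to quantum circuits \cite{Kre23}. We prove a counterpart for Boltzmann machines. The idea, borrowed from batch codes \cite{IKOS04}, is to distribute the tensor over many small tables so that each table is consulted at most once.

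\begin{proposition} \label{copies}
Let $T:\{0,1\}^m\to\mathbb C$ have at most $K$ nonzero values, and let $\lambda=m+\lceil\log(2n)\rceil$. The function $\prod_{i=1}^nT(x_i)$ of $nm$ bits has cost
\begin{equation}
\big(\lambda^{O(1)}(\sqrt{nK}+n),~\lambda^{O(1)}(K+n)\big).
\end{equation}
\end{proposition}

\begin{proof}
We first deal with repeated arguments. A \emph{request} is a pair $\xi=(x,k)$ with $x\in\{0,1\}^m$ and an integer $0\le k\le\log n$. Its value is $\hat T(\xi)=T(x)^{2^k}$. At most $\lambda K$ requests have a nonzero value. Given $x_1,\ldots,x_n$, let $X$ contain $(x,k)$ whenever $2^k$ appears in the binary expansion of the number of occurrences of $x$. Then
\begin{equation} \label{requests}
|X|\le n,\qquad\prod_iT(x_i)=\prod_{\xi\in X}\hat T(\xi).
\end{equation}
Write each request in binary and pad it with ones to $r=\lambda+8$ bits. This identifies requests with distinct nonzero elements of $\mathbb F_{2^r}$.

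Next we choose hash functions. Let $B$ be the power of two with $256n\le B<512n$. Let $g(\xi)$ be the first $\log B$ bits of $Q(\xi)$, where $Q$ is a uniformly random polynomial of degree less than $n$ over $\mathbb F_{2^r}$. The values of $g$ at any $n$ distinct points are independent and uniform. Say that $g$ \emph{isolates} $\xi$ in a set $Y$ if no other element of $Y$ has the same image.

Fix an ordered set $Y$ of size $1\le t\le n$. If fewer than $t/2$ of its elements are isolated, then more than $t/4$ of them collide with an earlier element. This has probability at most $2^t(n/B)^{t/4}\le2^{-t}$. Take $r+1$ independent functions $g_1,\ldots,g_{r+1}$. Since
\begin{equation}
\sum_{t=1}^n2^{rt}\,2^{-t(r+1)}<1,
\end{equation}
we can fix them so that, for every $Y$ of size at most $n$, some $g_l$ isolates at least half of $Y$.

We now serve the requests in stages. Initially all of $X$ is pending. Each stage has a function $g$ and $B$ ports of its own. A request $\xi$ that $g$ isolates in the pending set is removed from that set and written to port $g(\xi)$. Ports that receive no request contain $0$. A pass consists of $r+1$ stages, using $g_1,\ldots,g_{r+1}$ in turn. An isolated element remains isolated when others are removed, so each pass at least halves the pending set. After $\lceil\log(2n)\rceil$ passes, or $O(\lambda^2)$ stages, every element of $X$ occupies exactly one port.

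To port $\beta$ of a stage with function $g$, attach the following function $F_\beta$ on $\{0,1\}^r$. It equals $1$ at $0$, equals $\hat T(\xi)$ at requests with $g(\xi)=\beta$, and vanishes elsewhere. Evaluating these functions on the contents of all ports of all stages and multiplying gives (\ref{requests}). Let $K_\beta\ge1$ be the size of the support of $F_\beta$. Within one stage, the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_\beta K_\beta\le\lambda K+B,\qquad\sum_\beta\sqrt{K_\beta}\le\sqrt{B(\lambda K+B)}.
\end{equation}
By Proposition \ref{sparse} with $C=r$, the total cost of the port functions is within the claimed bound.

By Lemma \ref{circuit}, it remains to compute the contents of the ports with $n\lambda^{O(1)}$ gates. We use two standard facts. A list of $t$ records can be sorted by a network of $O(t\log^2t)$ comparators \cite{Bat68}. A polynomial of degree less than $n$ can be evaluated at $n$ points by a straight-line program with $n\lambda^{O(1)}$ additions and multiplications \cite[Chapters 8--10]{GG13}, each of which takes $O(r^2)$ gates over $\mathbb F_{2^r}$.

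To obtain $X$, sort the $x_i$ and scan the list with a counter. At the last occurrence of each $x$, output its requests, using $\lambda$ slots per position and filling unused slots with $0$. Sort again and keep the $n$ largest records. In each stage, evaluate $g$ on these $n$ records, sort the nonzero ones by their images, and compare neighbors to find the isolated requests. To deliver them, add one placeholder for each port, and sort the isolated requests and placeholders by port, with each placeholder last. Each placeholder copies its predecessor if that is a request for the same port. A final sort moves the placeholders to fixed positions, and the served requests are replaced by $0$ in the pending list. Every step takes $n\lambda^{O(1)}$ gates.
\end{proof}

\begin{theorem} \label{mass}
Suppose that a tensor network of bond dimension $D$ consists of $n_j$ copies of $T_j$ for $j=1,2,\ldots$. Its state is represented exactly by a Boltzmann machine with two hidden layers, weights in $[-1,1]$, and at most
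\begin{equation} \label{massbounds}
\sum_j\Lambda_j\big(\sqrt{n_jK_j}+n_j\big)~\textnormal{units},\qquad\sum_j\Lambda_j(K_j+n_j)~\textnormal{parameters},
\end{equation}
where $\Lambda_j=(\log(2n_jD))^{O(1)}$.
\end{theorem}

\begin{proof}
Encode each bond with $\lceil\log D\rceil$ bits. Apply Proposition \ref{copies} to the copies of each $T_j$, multiply, and sum over the bond bits. The fields do not affect the second bound because $\sqrt{n_jK_j}\le K_j+n_j$.
\end{proof}

This machine connects distant copies of a tensor. However, we are free to group only nearby copies, which makes the range independent of the system size.

\begin{corollary} \label{ti}
Consider an $N$-qubit state generated by a single tensor of bond dimension $D$ on a ring or a square torus of linear size at least $D^2$. It has an exact representation with $N(\log(2D))^{O(1)}$ hidden units and parameters, in which every edge has length $O(D^2)$.
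\end{corollary}

\begin{proof}
Partition the lattice into intervals or rectangles with side lengths between $D^2$ and $2D^2$. The tensor has $K\le2D^2$ nonzero elements on the ring and $K\le2D^4$ on the torus. In either case, each block has $n\ge K/2$ sites, and $n\le4D^4$. Apply Theorem \ref{mass} with one group per block, and place the units of a group inside its block.
\end{proof}

\section{Lower bounds} \label{sec:lower}

A machine with $M$ units has up to about $M^2$ parameters. Counting them gives a lower bound of order at most $(\sum_jK_j)^{1/2}$ on $M$, far below (\ref{bounds}). Proposition \ref{copies} shows that units really can be shared between tensors, so the gap needs an argument.

Parameter counting compares first derivatives with respect to the parameters. We compare derivatives of higher order, and use the fact that the exponent in (\ref{bm}) is only quadratic in the bits. The resulting dimension count is akin to those of Shoup and Smolensky \cite{SS97} and Raz \cite{Raz10} for polynomial maps of low degree.

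For a holomorphic map $f$ from a complex manifold to a vector space, let $r_k(f,z)$ be the dimension of the span of the partial derivatives of $f$ at $z$ of orders $0,1,\ldots,k$. Let $r_k(f)=\max_zr_k(f,z)$. We need the following facts. All varieties are over $\mathbb C$.
\begin{enumerate}
\item[(i)] By the chain rule, $r_k(f\circ\sigma,z)\le r_k(f,\sigma(z))$ for holomorphic $\sigma$. In particular, $r_k$ does not depend on coordinates.
\item[(ii)] If $r_k(f,z)\le R$ on a nonempty open subset of a connected manifold, then $r_k(f)\le R$. Indeed, the condition is the vanishing of holomorphic minors.
\item[(iii)] A dominant morphism of irreducible varieties has a holomorphic section over some nonempty Euclidean open set of smooth points of the target. This set can be chosen inside any nonempty Zariski open set. This follows from generic smoothness \cite[Lemma III.10.5]{Har77} and the implicit function theorem.
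\item[(iv)] For every irreducible variety $Z$, there is a surjective morphism $\pi:\tilde Z\to Z$ from a smooth irreducible variety that is an isomorphism over a nonempty Zariski open set \cite{Hir64}.
\end{enumerate}

\begin{theorem} \label{lower}
Let $G:\mathbb C^p\to(\mathbb C^2)^{\otimes N}$ be a nonzero polynomial map, and let $1\le k\le N/2$. The following holds for almost every $\theta$, even if arbitrary graphs and complex weights are allowed. If $G(\theta)$ is approximable with $M=|V|+|H|$ units, then
\begin{equation} \label{units}
M\ge\frac{2k}e\,r_k(G)^{1/(2k)}.
\end{equation}
If it is approximable with $P$ real parameters, then $P\ge2(r_1(G)-1)$.
\end{theorem}

\begin{proof}
Fix $M\ge N$. Every machine with at most $M$ units is a special case of the fully connected one with $M$ units. Regard its state (\ref{bm}) as a polynomial map $\Phi$ of the nonzero complex variables $c,e^{h_j},e^{w_{jk}}$. The image is constructible, so its Euclidean closure $Z$ equals its Zariski closure. Thus $Z$ is an irreducible variety containing all states approximable with $M$ units.

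Use $\ln c,h_j,w_{jk}$ as local coordinates. Each differentiation multiplies the summand in (\ref{bm}) by at most two bits. Since $s_j^2=s_j$, a derivative of order at most $k$ inserts a product of at most $2k$ distinct bits. Therefore,
\begin{equation}
r_k(\Phi)\le R:=\sum_{i=0}^{2k}\binom Mi\le\Big(\frac{eM}{2k}\Big)^{2k}.
\end{equation}

We claim that $r_k(G)\le R$ whenever the image of $G$ lies in $Z$. Some care is needed, as this image may consist entirely of limit points or singular points. Take $\pi:\tilde Z\to Z$ from (iv). By (iii), $\Phi$ has a holomorphic section $\sigma$ over a nonempty open set $U$ above which $\pi$ is an isomorphism. On $\pi^{-1}(U)$ we have $\pi=\Phi\circ\sigma\circ\pi$. Since $\tilde Z$ is connected, (i) and (ii) give $r_k(\pi)\le R$.

Because $\pi$ is surjective, the algebraic set $\{(\theta,z)\in\mathbb C^p\times\tilde Z:G(\theta)=\pi(z)\}$ projects onto $\mathbb C^p$. One of its irreducible components is therefore dominant. By (iii), $G=\pi\circ\tau$ on a nonempty open subset of $\mathbb C^p$, with $\tau$ holomorphic. Applying (i) and (ii) again proves the claim.

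If $M$ violates (\ref{units}), then $r_k(G)>R$. Hence $G^{-1}(Z)$ is a proper algebraic subset of $\mathbb C^p$ and has measure zero. A finite union over such $M$ proves the first assertion.

The second assertion is ordinary parameter counting. There are finitely many types of machines with fewer than $2(r_1(G)-1)$ parameters. Including the scalar $c$, their states form a semialgebraic set of real dimension less than $2r_1(G)$. Its closure $W$ has the same dimension \cite[Section 2.8]{BCR98}. If the semialgebraic set $G^{-1}(W)$ had positive measure, it would contain an open set. The map $(c,\theta)\mapsto cG(\theta)$ would then send an open set into $W$. This is impossible, because its Jacobian has real rank $2r_1(G)$ on a dense set.
\end{proof}

\begin{corollary} \label{tight}
Let $b\ge5$ and $n\ge1$. Almost every product of $n$ states of $2b$ qubits each has a tensor network representation with $C=3$ such that approximating the state arbitrarily well requires
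\begin{equation}
|H|\ge\frac{n2^b}3\ge\frac1{12}\sum_j\sqrt{K_j},\qquad P\ge2n(4^b-1)\ge\frac12\sum_jK_j.
\end{equation}
Thus, both bounds of Theorem \ref{main} are optimal up to constant factors. The number of units in Theorem \ref{mass} is optimal up to the factors $\Lambda_j$.
\end{corollary}

\begin{proof}
Any state of $2b$ qubits is a matrix product state with bond dimensions $2,4,\ldots,2^b,\ldots,4,2$. The $i$th tensor from either end has $4^i$ elements for $i\le b$. For $n$ such states, $\sum_j\sqrt{K_j}<4n2^b$ and $\sum_jK_j<\frac83n4^b$.

Let $G=\theta_1\otimes\cdots\otimes\theta_n$ with $\theta_i\in\mathbb C^{4^b}$. Differentiating once in each factor produces every computational basis vector, so $r_n(G)=4^{bn}$. Theorem \ref{lower} with $k=n$ gives
\begin{equation}
|H|\ge(2/e)n2^b-2bn\ge n2^b/3.
\end{equation}
The bound on $P$ follows from $r_1(G)=n(4^b-1)+1$.

For the last assertion take $G=\theta^{\otimes n}$, whose network has $n$ copies of each of $2b$ tensors. The derivatives of order $n$ span the symmetric subspace, so $r_n(G)=\binom{4^b+n-1}n\ge(4^b/n)^n$. Hence $M\ge(2/e)2^b\sqrt n$, and trivially $M\ge2bn$. On the other hand, $\sum_j(\sqrt{n_jK_j}+n_j)<4\cdot2^b\sqrt n+2bn$.
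\end{proof}

The same method applies to typical matrix product states.

\begin{corollary} \label{mpslower}
Let $b=\lceil\log D\rceil$ and $N\ge3b$. For almost every choice of tensors, approximating an $N$-qubit matrix product state with open boundaries and bond dimension $D$ arbitrarily well requires
\begin{equation}
M\ge\frac2e\Big\lfloor\frac N{3b}\Big\rfloor\sqrt b\,D=\Omega\Big(\frac{ND}{\sqrt{\log D}}\Big),\qquad P\ge2(N-2b)D^2.
\end{equation}
\end{corollary}

\begin{proof}
For $D\times D$ matrices $B_1,\ldots,B_t$, let $g_t(B)$ be the state of $t+2b$ qubits with amplitudes
\begin{equation}
\langle\alpha,x,\beta|g_t(B)\rangle=(B_1^{x_1}B_2^{x_2}\cdots B_t^{x_t})_{\alpha\beta},\qquad x\in\{0,1\}^t,
\end{equation}
where $B_i^0=I$. The indices $\alpha,\beta$ are written with $b$ bits each, and unused strings have amplitude zero. This is a matrix product state of bond dimension $D$, whose first and last $b$ tensors copy $\alpha$ and $\beta$ onto the bonds. The amplitudes at $x=0$ form the identity matrix, and those at the $i$th unit vector form $B_i$. Hence $g_t$ and its $tD^2$ first derivatives are linearly independent.

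Let $G$ map the $N$ tensors to their contraction. By (i), it suffices to bound $r_k$ on subfamilies. The subfamily $g_{N-2b}$ gives $r_1(G)\ge(N-2b)D^2+1$. Next take the tensor product of $k=\lfloor N/(3b)\rfloor$ independently parametrized copies of $g_b$, with the remaining qubits in $|0\rangle$. Differentiating once in each copy gives $r_k(G)\ge(bD^2)^k$. Apply Theorem \ref{lower}.
\end{proof}

In particular, the leading term $2ND^2$ of Corollary \ref{mps} is sharp, including its constant, as $D\to\infty$ and $N/\log D\to\infty$. For the number of hidden units of a qubit matrix product state, a factor $\sqrt{\log D}$ separates Corollaries \ref{mps} and \ref{mpslower}, and we leave this gap open. We also do not know whether the lower bounds persist when a fixed error is tolerated.

\section*{Notes}

The strategy of representing tensors by machines and then contracting the machines is due to Huang and Moore \cite{HM21} and, independently, Gao and Duan \cite{GD17}. The latter construction is exact, with complex weights and $O(D^{2d})$ units for a tensor with $d$ bonds and one physical qubit. For such a tensor, Theorem \ref{main} uses $O(D^{d/2})$ units. Pastori, Kaubruegger, and Budich \cite{PKB19} embedded matrix product states in machines with about $D^2$ hidden units per site, up to a logarithm, and found numerically that about $2D^2$ complex parameters fit a random tensor. Chen et al. \cite{CCX+18} studied conversions between tensor networks and restricted Boltzmann machines. Reinhart and De les Coves \cite{RD26} recently characterized the power of deep Boltzmann machines up to polynomial overhead.

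All results here concern representation. Our machines rely on exact cancellations, and we make no claim that they are easy to train or to sample.

\end{document}
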